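# CONTINUOUS-TIME QUADRATIC PROGRAMMING PROBLEMS WITH POLYNOMIAL DATA: PSPACE-COMPLETENESS FOR FIXED MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time quadratic programming problems (CQP) with a concave objective, constant nonnegative constraint matrices and a time-dependent quadratic term. We construct a single problem, of fixed but large dimension, whose data are rational polynomials of degree at most two and whose approximate solutions encode a PSPACE-complete set: every feasible solution within $m^{-c}$ of the optimum reveals whether $m$ belongs to the set. If one component of the linear term is allowed to vary, approximating the optimal value is PSPACE-hard. For polynomial data with fixed constraint matrices and horizon, it can be done in polynomial space. Thus, unless P = PSPACE, no method reaches accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ on this class, even for fixed matrices. The quadratic terms used are semidefinite and of constant rank. An example with four variables gives an unconditional lower bound for piecewise polynomial solutions.

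*2020 Mathematics Subject Classification*: 90C20, 90C48, 90C60, 68Q17.

*Key words and phrases*: Continuous-time quadratic programming, approximate solutions, PSPACE-completeness.

## 1. Introduction

Fix $T>0$, and write $L^\infty([0,T],\mathbb R^q_+)$ for the essentially bounded measurable functions with values in the nonnegative orthant. We consider the *continuous-time quadratic programming problem*

$$
\begin{aligned}
\text{(CQP)}\quad\text{maximize}\quad&\int_0^T\Big\{\tfrac12\mathbf x(t)^\top D(t)\mathbf x(t)+\mathbf f(t)^\top\mathbf x(t)\Big\}dt\\
\text{subject to}\quad&B\mathbf x(t)-\int_0^tK\mathbf x(s)\,ds\le\mathbf g(t)\quad\text{for a.e. }t\in[0,T],\\
&\mathbf x(\cdot)\in L^\infty([0,T],\mathbb R^q_+).
\end{aligned}
$$

Here $B$ and $K$ are constant $p\times q$ matrices, and $D(t)$ is symmetric and negative semidefinite.

The case $D=0$ is Bellman's bottleneck problem [5], whose duality theory goes back to Tyndall [20] and Levinson [15]. For separated problems, Fleischer and Sethuraman [10] gave an approximation scheme polynomial in $1/\varepsilon$. Weiss [21] and Shindin and Weiss [19] gave finite simplex-type methods for classes with constant coefficients. Bampou and Kuhn [2] proved convergence of piecewise polynomial approximations for non-separated problems under Slater-type conditions.

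For the quadratic problem, Andreani et al. [1] studied discrete approximations. Wen, Lur and Lu [22] then gave a procedure that returns feasible solutions of any prescribed accuracy, together with an error bound. For Lipschitz data their bound has order $1/n$ on $n$ subintervals, so the cost is exponential in the number of correct digits.

One might expect to do much better when the data are polynomials. Initial value problems with analytic data can be solved in time polynomial in the number of digits [17]. Collocation methods for optimal control can converge exponentially under regularity assumptions [11]. Even in Fuller's chattering problem, the truncation error is exponentially small in the number of switchings; see the discussion in [8]. Kawamura [13] proved PSPACE-completeness for Lipschitz differential equations, and smooth versions were treated in [14]. Those constructions, however, place the hard computation in a right-hand side that is not analytic.

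We show that this expectation fails for (CQP). One fixed problem with $B=I$ and data of degree at most two has PSPACE-hard approximate solutions. When one component of $\mathbf f$ is also part of the input, approximating the optimal value is PSPACE-complete. The dimension, the horizon and all matrices stay fixed, and the problem is convex.

The source of the difficulty is the time dependence of $D(t)$ allowed in [22]. A semidefinite form with a moving kernel can enforce a linear differential equation with an irregular singular point. This supplies clocks that tick a power of $1/\varepsilon$ times before their amplitude falls below $\varepsilon$. Weak duality turns the clocks into exact square waves. We then arrange a computation whose errors grow only polynomially in its length. For this we use the theorem of Barrington [3], in the logical form of Barrington, Immerman and Straubing [4]. Its use for PSPACE is due to Cai and Furst [7]. Alternating two registers to simulate discrete time is a standard device; see Branicky [6].

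Section 2 records the assumptions and the results that we quote. Section 3 embeds systems of linear differential inequalities in (CQP). Section 4 constructs square waves and sequences within such systems, and Section 5 carries out the computation. The hardness theorems are proved in Section 6. Section 7 contains the matching upper bound and the example.

## 2. Preliminary Results

We write $V(\mathrm P)$ for the optimal value of a problem (P). A solution is *$\varepsilon$-optimal* if it is feasible and its objective value is at least $V(\mathrm P)-\varepsilon$. As in [22], all problems satisfy the following conditions:

(A1) $B$, $K$ and $\mathbf g(t)$ have nonnegative entries.

(A2) No column of $B$ is zero.

We call a problem *elementary* if:

- $T=1$, $B=I$, the entries of $K$ are $0$ or $1$, and $\mathbf g$ is a constant nonnegative rational vector;
- the entries of $D(t)$ and $\mathbf f(t)$ are rational polynomials of degree at most two;
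- the rank of $D(t)$ is constant on $[0,1]$.

Let ALIN be the class of sets $A\subset\mathbb N$ accepted by an alternating Turing machine in time linear in the binary length of the input. Alternating polynomial time equals PSPACE [9]. By padding, ALIN therefore contains PSPACE-complete sets. We write $\chi_A$ for the characteristic function of $A$.

A *term of depth $j$* is a function of integers $n_0,\dots,n_j$ with values in a finite set, built by finitely many applications of these rules:

(T1) $[P(n_0,\dots,n_j)=0]\in\{0,1\}$, where $P$ is an integer polynomial.

(T2) $\Phi(F_1,\dots,F_l)$, where the $F_i$ have depth $j$ and $\Phi$ is a map between finite sets.

(T3) The ordered product $\prod_{n_{j+1}=1}^{n_0}F(n_0,\dots,n_{j+1})$, where $F$ has depth $j+1$ and takes values in a finite monoid.

**Theorem 2.1** ([4]). *For every $A\in\mathrm{ALIN}$ there is a term $F$ of depth $0$ such that $F(m)=\chi_A(m)$ for all $m\ge2$.*

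Let us explain how this form follows from the published one. By [4], every language in alternating logarithmic time is definable in first-order logic with order, the predicate BIT and finite monoid quantifiers. The language $\{1^m:m\in A\}$ is in that class, since a random-access machine finds $m$ in binary in time $O(\log m)$. Order and BIT are first-order definable from addition and multiplication [12, Theorem 1.17]. Ordinary quantifiers are products in $(\{0,1\},\vee)$ or $(\{0,1\},\wedge)$, and a product over tuples is an iterated product. Hence the defining sentence is a term.

**Theorem 2.2** (Mahler [16]). *For every $d$ there is $C$ such that $|P(\pi)|\ge H^{-C}$ whenever $H\ge2$ and $P$ is a nonzero integer polynomial of degree at most $d$ and height at most $H$.*

## 3. Embedding of Linear Differential Systems in (CQP)

We use the time variable $\tau=1/(1-t)\in[1,\infty)$. A *system* has finitely many unknowns of three kinds:

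- *signals*, which are measurable functions of $\tau$;
- *constants*;
- *states*, which are locally Lipschitz functions of $\tau$. The initial value of each state is a given rational number or one of the constants.

It has finitely many constraints $\ell\ge0$, required almost everywhere. Each $\ell$ is affine in the unknowns and the derivatives of the states, with coefficients in $\mathbb Q[\tau,\tau^{-1}]$. An equation counts as two constraints. A solution is *tame* if all unknowns and all derivatives of states are bounded by a polynomial in $\tau$.

An *$(N,\eta)$-solution* is a choice of the unknowns that satisfies the initial conditions, is bounded by $N\tau^N$ together with the derivatives of the states, and satisfies

$$\int_1^\infty\tau^{-N}\sum_\ell\max\{-\ell,0\}\,d\tau\le\eta .$$

**Lemma 3.1.** *Suppose that a system has a tame solution in which a signal $o$ takes values in $[0,1]$. Then there are an elementary problem (CQP) and a number $N$ with the following properties.*

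(i) *$V(\mathrm{CQP})$ is rational. It is attained by a solution with $x_1(t)=o(\tau)$, where $o$ comes from the given tame solution. Every feasible solution has $0\le x_1\le1$.*

(ii) *For $0<\eta\le1$, every $\eta$-optimal solution yields an $(N,N\eta^{1/6})$-solution of the system with $o(\tau)=x_1(t)$.*

*Proof.* Choose a large integer $\kappa$, and represent each unknown by a function $v$ on $[0,1]$ as follows. Put $o=v_1$, and put $y=\tau^\kappa v$ for every other signal $y$. For a state put

$$Y=\tau^\kappa\Big(Y(1)+\int_0^tv\Big),\qquad\text{so that}\qquad \frac{dY}{d\tau}=\kappa\tau^{\kappa-1}\Big(Y(1)+\int_0^tv\Big)+\tau^{\kappa-2}v .$$

For a constant, substitute $v(t)$ at each of its occurrences and add the equation

$$t\,v(t)-\int_0^tv=0.\tag{1}$$

For $\kappa$ large, the tame solution gives bounded functions $v$.

Multiply each constraint by a power of $1-t$, so that its coefficients become polynomials in $t$. Then adjoin finitely many further functions, defined by equations of the forms $w=1$, $w=\int_0^tv$ and $\tilde w=tw$. In this way we obtain constraints

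$$\ell_l\Big(t,\mathbf v(t),\int_0^t\mathbf v\Big)\ge0,$$

in which all coefficients have degree at most one and the integrals have constant coefficients. Let the integer $M$ bound all the $|v_i|$ and all the $\ell_l$ on the given solution.

Put $\mathbf m=(0,M,\dots,M)$. The decision variables are $\mathbf x,\mathbf y,\mathbf z\ge\mathbf0$, subject to

$$x_1\le1,\qquad x_i\le2M\ \ (i\ge2),\qquad \mathbf y(t)\le\int_0^t\mathbf x,\qquad z_l\le M .$$

Define

$$\mathcal P=\int_0^1\sum_l\big(\ell_l(t,\mathbf x-\mathbf m,\mathbf y-t\mathbf m)-z_l\big)^2dt+\int_0^1\sum_i\big((1-t)x_i-y_i\big)dt .$$

The second integral equals $\int_0^1\sum_i(\int_0^tx_i-y_i)\,dt$, which is nonnegative. Hence $\mathcal P\ge0$, with equality on the given solution.

Up to a rational constant, $-\mathcal P$ is an objective of (CQP) with data of degree at most two. Each square contains its own variable $z_l$, so the rank of $D(t)$ is the number of squares. This proves (i).

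Now let $\mathcal P\le\eta$ and $\mathbf v=\mathbf x-\mathbf m$. Then $\|\mathbf y-\int_0^t\mathbf x\|_{L^1}\le\eta$, so each constraint is violated by $O(\eta^{1/2})$ in $L^1(0,1)$. The same holds after the adjoined functions are eliminated.

It remains to restore the constants. Let $e$ be the left side of (1), and put $\bar v(t)=t^{-1}\int_0^tv$. Then $v-\bar v=e/t$ and $\bar v'=e/t^2$. Splitting $[0,1]$ at $\delta=\eta^{1/6}$ gives

$$\|v-\bar v(1)\|_{L^1}\le2M\delta+2\delta^{-2}\|e\|_{L^1}=O(\eta^{1/6}).$$

Replace $v$ by the constant $\bar v(1)$ and return to the variable $\tau$. This proves (ii). ∎

## 4. Constructing Square Waves and Sequences

We shall build a system in stages. At each stage we exhibit a tame solution, called the *intended solution*, and show that every $(N,\eta)$-solution is close to it where this is needed.

Let $H\ge2$ and $0<\eta\le1$. A quantity is *small* if its absolute value is at most $H^C\eta^{1/C}$, where $C$ depends only on the system and on $N$. Square roots of small quantities are small. So are sums of $H^{O(1)}$ uniformly small quantities. Two things are *close* if their difference is small. All estimates concern $1\le\tau\le H$, and $H$ may be enlarged by a fixed factor when convenient.

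**Lemma 4.1.** *Let $\varphi=a(\tau^r-1)$, where $a$ and $r$ are positive integers. There is a system with a signal $b$ such that $b=\operatorname{sgn}\sin\varphi$ in the intended solution, and $\int_1^H|b-\operatorname{sgn}\sin\varphi|\,d\tau$ is small in every $(N,\eta)$-solution.*

*Proof.* We regard a complex unknown as two real ones. Take signals $b,y$, a complex constant $p$, complex states $Z,P$ and a real state $Q$, subject to

$$
\begin{aligned}
&Z'=i\varphi'Z,\quad Z(1)=1,\qquad |b|\le1,\qquad y\ge|\operatorname{Im}Z|,\\
&P'=-i\varphi'P-\tau^{-2}b,\quad P(1)=p,\qquad|\operatorname{Re}P|,\ |\operatorname{Im}P|\le\tau^{-1},\\
&Q'=\tau^{-2}y,\quad Q(1)=0,\qquad Q\le\operatorname{Im}p .
\end{aligned}
$$

The intended solution is

$$Z=e^{i\varphi},\quad b=\operatorname{sgn}\sin\varphi,\quad y=|\sin\varphi|,\quad P(\tau)=e^{-i\varphi(\tau)}\int_\tau^\infty u^{-2}b(u)e^{i\varphi(u)}du .$$

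It satisfies the last constraint because $\operatorname{Im}p=\int_1^\infty\tau^{-2}|\sin\varphi|\,d\tau$.

Consider an $(N,\eta)$-solution and a number $H_1\ge2H$. Integrate the equations for $Ze^{-i\varphi}$, $Pe^{i\varphi}$ and $Q$. For $\tau_1\le H_1$, up to errors $H_1^C\eta$, we obtain $Z=e^{i\varphi}$ and

$$\operatorname{Im}p=\int_1^{\tau_1}\tau^{-2}b\sin\varphi\,d\tau+\operatorname{Im}(Pe^{i\varphi})(\tau_1),\qquad Q(\tau_1)\ge\int_1^{\tau_1}\tau^{-2}|\sin\varphi|\,d\tau .$$

By averaging, choose $\tau_1\in[H_1/2,H_1]$ at which the bounds on $P$ and $Q$ hold up to an error of the same form. After increasing $C$, we get

$$\int_1^{\tau_1}\tau^{-2}\big(|\sin\varphi|-b\sin\varphi\big)d\tau\le4/H_1+H_1^C\eta .$$

The right side is small for $H_1=2H\eta^{-1/(C+1)}$. Moreover,

$$|\sin\varphi|-b\sin\varphi\ge|\sin\varphi|\,|b-\operatorname{sgn}\sin\varphi|-2\max\{|b|-1,0\}.$$

Hence $\int_1^H|\sin\varphi|\,|b-\operatorname{sgn}\sin\varphi|\,d\tau$ is small. Let $\delta^2$ be a positive small bound for it. The subset of $[1,H]$ where $|\sin\varphi|<\delta$ has measure at most $H^{O(1)}\delta$. Integrating separately over this set and its complement proves the lemma. ∎

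We call $(1+b)/2$ the *wave* of $\varphi$. Its intended value is $1$ where $\sin\varphi>0$, and $0$ where $\sin\varphi<0$.

A *guarded constraint*, written "$\ell\ge0$ if $b_1=\dots=b_l=1$", stands for

$$\ell+C\tau^C\sum_i(1-b_i)\ge0.\tag{2}$$

A guard $b=0$ means $1-b=1$. In our intended solutions all guards lie in $[0,1]$, and at almost every time either all guards of a constraint equal $1$ or one of them equals $0$. Thus (2) holds for large $C$, provided that $\ell\ge0$ whenever all guards equal $1$. In an $(N,\eta)$-solution, (2) makes the negative part of $\ell$ small in $L^1$ on any set where the guards are close to $1$ in $L^1$.

Fix integers $k\ge1$ and $\rho\ge4$, to be chosen later, and put

$$R=\rho^{k+1},\qquad\varphi=\tau^R-1,\qquad\varphi_j=\tau^{\rho^j}-1\quad(0\le j\le k).$$

Define $\tau_s$ by $\varphi(\tau_s)=\pi s$. The interval $[\tau_s,\tau_{s+1})$ is *slot* $s$. Its two *halves* are separated by the point where $\varphi=\pi s+\pi/2$. Slots have length less than $1$. There are $H^{O(1)}$ slots in $[1,H]$, and their halves have length at least $H^{-O(1)}$.

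Let $a_0$ be the wave of $\varphi$, let $a_1=1-a_0$, and let $h$ be the wave of $2\varphi$. In the intended solution, $a_e$ indicates the slots with $s\equiv e\pmod2$, and $h$ indicates the first halves.

**Lemma 4.2.** *One can adjoin to the system unknown sequences $y(s)$, with $y(-1)=0$, and finitely many guarded affine inequalities in their values at $s$ and $s-1$, with the following properties.*

(i) *Polynomially bounded sequences that satisfy the inequalities, with all guards taking values in $\{0,1\}$, extend the intended solution.*

(ii) *Every $(N,\eta)$-solution defines sequences that satisfy each inequality up to a small error at every $s$ where its guards are close to $1$.*

*Proof.* For each sequence $y$ take two states $y^{[0]}$ and $y^{[1]}$. The initial value of $y^{[0]}$ is an unknown constant, and that of $y^{[1]}$ is $0$. For $e=0,1$ impose

$$(y^{[e]})'=0\ \text{ if }a_e=1,\qquad(y^{[e]})'=0\ \text{ if }h=1.$$

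Define $y(s)=y^{[e]}(\tau_s)$, where $e\equiv s\pmod 2$. Impose each inequality once for each $e$, with $y^{[e]}$ in place of $y(s)$, with $y^{[1-e]}$ in place of $y(s-1)$, and with the additional guards $a_e=h=1$.

For (i), let $y^{[e]}$ equal $y(s)$ on slot $s$ and on the first half of slot $s+1$, and interpolate linearly on the remaining halves. The slopes are polynomially bounded.

For (ii), Lemma 4.1 and (2) show that $y^{[e]}$ has small variation on slot $s$ together with the first half of slot $s+1$. Now average the inequality over the first half of slot $s$. ∎

We say that *clock $j$ ticks in slot $s$* if this slot contains a time at which $\varphi_j\in2\pi\mathbb Z$. Since $\varphi'\ge4\varphi_j'$, every half-period of $\sin\varphi_j$ contains a whole slot. In particular, different ticks of one clock lie in different slots.

**Lemma 4.3.** *One can adjoin sequences $d_0,\dots,d_k$ such that, in the intended solution, $d_j(s)$ is $1$ if clock $j$ ticks in slot $s$ and $0$ otherwise. In every $(N,\eta)$-solution, $d_j(s)$ is close to this value.*

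*Proof.* Let $\varphi_j(\tau)=\pi n$ with an integer $n\ge1$. Then

$$\tau^R-\tau_s^R=(1+\pi n)^{R/\rho^j}-1-\pi s$$

is a nonzero integer polynomial evaluated at $\pi$. By Theorem 2.2, $\tau$ has distance at least $(2\tau)^{-C}$ from every endpoint of a slot. Consequently, if $\sin\varphi_j$ is positive somewhere in slot $s$, then it is positive on a subinterval of that slot of length at least $(2\tau_s)^{-O(1)}$.

Let $b$ be the wave of $\varphi_j$. Adjoin sequences $c,w$ and a state $W$ with $W(1)=0$, subject to

$$
\begin{aligned}
&0\le c(s)\le1,\qquad w(s)=w(s-1)+c(s),\qquad W'=0\ \text{ if }b=0,\\
&c^{[e]}\ge b\ \text{ and }\ W\le w^{[e]}\ \text{ if }a_e=1,\qquad W\ge w^{[1-e]}\ \text{ if }a_e=h=1.
\end{aligned}
$$

The intended value of $c(s)$ is $1$ if $\sin\varphi_j>0$ somewhere in slot $s$, and $0$ otherwise. In the first case, $W$ rises linearly by $1$ on the subinterval just described. This solution is tame.

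Consider an $(N,\eta)$-solution. In the first case, averaging $c^{[e]}\ge b$ over that subinterval shows that $c(s)$ is close to $1$.

Up to small errors in $L^1$, we also have $W\le w(s)$ just to the left of $\tau_{s+1}$ and $W\ge w(s)$ just to the right. The Lipschitz constant of $W$ is $H^{O(1)}$, so $W(\tau_{s+1})$ is close to $w(s)$. Thus $c(s)$ is close to $W(\tau_{s+1})-W(\tau_s)$. In the second case this difference is small, because $W'=0$ if $b=0$.

Finally, clock $j$ ticks in slot $s$ exactly when the intended values satisfy $c(s)=1$ and $c(s-1)=0$. Define $d_j(s)$ by four guarded equations, one for each value of this pair. ∎

## 5. Evaluation of Terms

Let $\lambda(s)$ be the least $j$ such that clock $j$ ticks in slot $s$, with $\lambda(s)=\infty$ if there is none. The conditions $\lambda=j$ and $\lambda>j$ are conjunctions of guards on the $d_i$. A constraint with the condition $\lambda\le j$ is imposed separately for $\lambda=0,\dots,j$.

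The slots with $\lambda\le j$ start the *blocks of level $j$*. Define counters by $n_j(-1)=0$ and

$$n_j(s)=\begin{cases}0,&\lambda(s)<j,\\ n_j(s-1)+1,&\lambda(s)=j,\\ n_j(s-1),&\lambda(s)>j.\end{cases}\tag{3}$$

Then $n_0,\dots,n_j$ are constant on each block of level $j$, and $n_{j+1}=0,1,2,\dots$ numbers its sub-blocks of level $j+1$. The block of level $0$ with $n_0=m$ starts in the slot containing $1+2\pi(m-1)$. It therefore contains the interval

$$1+2\pi(m-1)\le\tau\le2\pi m.\tag{4}$$

A block of level $j$ is *good* if $n_0=m\ge2$ and $1\le n_1,\dots,n_j\le m$.

**Lemma 5.1.** *In a good block of level $j<k$, the counter $n_{j+1}$ reaches $m^{\rho-1}+1$.*

*Proof.* Call a block of level $j$ *complete* if it and the next block of that level start with consecutive ticks of clock $j$. All blocks of level $0$ are complete.

Consider a complete block with $n_0=m\ge2$. There $\tau\ge m$, so $\varphi_{j+1}'\ge\rho m^{\rho-1}\varphi_j'$. Between the two ticks of clock $j$, clock $j+1$ therefore ticks at least $\rho m^{\rho-1}$ times. At most two of these ticks lie in the first slot of this block or of the next. Thus $n_{j+1}$ reaches $\rho m^{\rho-1}-2\ge m^{\rho-1}+1$.

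In particular, the sub-blocks with $1\le n_{j+1}\le m$ are complete. The lemma follows by induction on $j$. ∎

**Lemma 5.2.** *For every $d$, one can adjoin sequences whose intended values are the monomials in $n_0,\dots,n_k$ of degree at most $d$. In every $(N,\eta)$-solution, they are close to these values.*

*Proof.* For each value of $\lambda(s)$, the substitution (3) expresses the nonconstant monomials at $s$ as affine functions of those at $s-1$. Impose these relations as guarded equations.

A composition of at most $s+1$ such substitutions replaces each $n_i$ by $n_i+c_i$ or by $c_i$, with $0\le c_i\le s+1$. Its matrix on the monomials therefore has entries $(s+2)^{O(1)}$. The error at step $s$ is a sum of at most $s+1$ small errors multiplied by such matrices, and hence is small. ∎

We may now use any fixed rational polynomial in the counters as an affine expression in a constraint.

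Fix a term $F_0$ of depth $0$. Let $\mathcal F$ consist of its subterms, together with the term $[n_{j+1}-n_0=0]$ for each product of depth $j$ among them. Choose $k$ larger than all depths in $\mathcal F$. Choose $\rho\ge4$ so large that every polynomial $P$ occurring through (T1) satisfies $P^2\le m^{\rho-1}$ when $n_0=m\ge2$ and the other arguments lie in $[1,m]$.

We write $\mathbf e_g$ for the unit vector indexed by an element $g$ of a finite set.

**Proposition 5.3.** *For each $F\in\mathcal F$, of depth $j$, one can adjoin a vector sequence $\mathbf z_F$ with the following properties.*

(i) *In the intended solution, $\mathbf z_F$ is a unit vector and is constant on each block of level $j$. It equals $\mathbf e_{F(n_0,\dots,n_j)}$ on good blocks, and on all blocks if $F$ has the form* (T1).

(ii) *In every $(N,\eta)$-solution, $\mathbf z_F$ is close to $\mathbf e_{F(n_0,\dots,n_j)}$ on every good block of level $j$ contained in $[1,H]$.*

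*Proof.* We first treat all terms of the form (T1), and then proceed by induction on the construction of $F$.

*Case* (T1). Put $a=P(n_0,\dots,n_j)^2$ and $n=n_{j+1}$. Adjoin sequences $\beta,\gamma,z$, subject to

$$
\begin{aligned}
&\beta\le n,\qquad\beta\le a,\qquad\gamma\ge a(n+1)-\tfrac12a(a+1),\\
&\gamma(s)=0\ \text{ if }\lambda\le j,\qquad\gamma(s)=\gamma(s-1)+\beta(s)\ \text{ if }\lambda=j+1,\\
&\gamma(s)=\gamma(s-1)\ \text{ if }\lambda>j+1,\qquad z(s)=z(s-1)\ \text{ if }\lambda>j,\\
&z\le1,\qquad z\le a,\qquad z(s)\ge\beta(s)-\beta(s-1).
\end{aligned}
$$

Put $\mathbf z_F=z\mathbf e_0+(1-z)\mathbf e_1$. The intended values are $\beta=\min\{n,a\}$ and $z=\min\{1,a\}$. They are feasible on every block, because for integers $n,a\ge0$,

$$\sum_{i=1}^n\min\{i,a\}-a(n+1)+\tfrac12a(a+1)=\begin{cases}0,&n\ge a,\\ \tfrac12(a-n)(a-n-1),&n<a.\end{cases}\tag{5}$$

Consider an $(N,\eta)$-solution and a good block. Let $\beta_i$ be the value of $\beta$ in the first slot of sub-block $i$. By Lemma 5.1, $n$ reaches $n^*=\max\{a,1\}$. The constraints and (5) give, up to small errors,

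$$\beta_i\le\min\{i,a\}\quad(1\le i\le n^*),\qquad\sum_{i=1}^{n^*}\beta_i\ge\sum_{i=1}^{n^*}\min\{i,a\}.$$

Hence $\beta_1$ is close to $\min\{1,a\}$. In the slot preceding sub-block $1$ we have $n=0$, so $\beta\le0$ there up to a small error. The three inequalities for $z$ now show that $z$ is close to $\min\{1,a\}$ in the first slot of sub-block $1$. The equation for $z$ extends this to the whole block.

*Case* (T2). For each tuple $(g_1,\dots,g_l)$, impose

$$\mathbf z_F=\mathbf e_{\Phi(g_1,\dots,g_l)}\quad\text{if }(\mathbf z_{F_1})_{g_1}=\dots=(\mathbf z_{F_l})_{g_l}=1.$$

Both assertions follow from the induction hypothesis and Lemma 4.2.

*Case* (T3). Let $F=\prod G$, and let $E=[n_{j+1}-n_0=0]$. For each element $g$ of the monoid, define a matrix $T_g$ by $T_g\mathbf e_u=\mathbf e_{ug}$. It has norm $1$ on $\ell^1$. Adjoin vector sequences $\mathbf v$ and $\mathbf z_F$, subject to

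$$
\begin{aligned}
&\mathbf v(s)=\mathbf e_{\mathrm{id}}\ \text{ if }\lambda\le j,\qquad\mathbf v(s)=\mathbf v(s-1)\ \text{ if }\lambda>j+1,\\
&\mathbf v(s)=T_g\mathbf v(s-1)\ \text{ if }\lambda=j+1\text{ and }(\mathbf z_G)_g=1,\\
&\mathbf z_F(s)=\mathbf z_F(s-1)\ \text{ if }\lambda>j,\qquad\mathbf z_F=\mathbf v\ \text{ if }(\mathbf z_E)_1=1.
\end{aligned}
$$

In the intended solution, the last guard holds on at most one sub-block of each block of level $j$. Let $\mathbf z_F$ be the value of $\mathbf v$ on that sub-block, or $\mathbf e_{\mathrm{id}}$ if there is none. This satisfies all the constraints.

In a good block, the sub-blocks $1,\dots,m$ exist by Lemma 5.1 and are good. Thus the intended value of $\mathbf z_F$ represents the required product. In an $(N,\eta)$-solution, the correct guards are close to $1$ on these sub-blocks. Since $\|T_g\|_{\ell^1}=1$, the errors in $\mathbf v$ at most add up over $H^{O(1)}$ slots. Hence $\mathbf v$ is close to $\mathbf e_F$ on sub-block $m$, and $\mathbf z_F$ is close to $\mathbf e_F$ throughout the block.

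The induction has a fixed number of stages, so one constant $C$ serves for all the small quantities. ∎

## 6. Hardness of Approximate Solutions and Optimal Values

For $m\ge2$, choose an integer $\nu_m$ such that $[\nu_m,\nu_m+1]$ lies in the interval (4). This can be done in time polynomial in $\log m$, by approximating $\pi$. Put

$$J_m=\Big[1-\frac1{\nu_m},\,1-\frac1{\nu_m+1}\Big].$$

Its length satisfies $|J_m|\ge(7m)^{-2}$.

**Theorem 6.1.** *For every $A\in\mathrm{ALIN}$ there are an elementary problem (CQP) and a positive integer $c$ such that the following statements hold.*

(i) *$V(\mathrm{CQP})$ is rational, and some optimal solution has $x_1=\chi_A(m)$ on $J_m$ for all $m\ge2$.*

(ii) *For every $m\ge2$, every $m^{-c}$-optimal solution satisfies*

$$\int_{J_m}|x_1(t)-\chi_A(m)|\,dt\le\frac{|J_m|}{20}.$$

*Proof.* Take the term $F_0$ given by Theorem 2.1 and the system of Proposition 5.3. Let $z$ be the component of $\mathbf z_{F_0}$ indexed by $1$. Adjoin a signal $o$, with the constraints $o=z^{[e]}$ if $a_e=1$, for $e=0,1$.

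Every block of level $0$ with $n_0=m\ge2$ is good. Thus the intended signal $o$ takes values in $\{0,1\}$ and equals $\chi_A(m)$ on (4). In every $(N,\eta)$-solution, $o$ is close to $\chi_A(m)$ in $L^1$ on (4), with $H=8m$.

Apply Lemma 3.1. Part (i) follows at once. For an $\eta$-optimal solution, the integral in (ii) is at most $m^C\eta^{1/C}$, with $C$ independent of $m$ and $\eta$. This proves (ii) for sufficiently large $c$. ∎

**Theorem 6.2.** *For every $A\in\mathrm{ALIN}$ there is an elementary problem, with rational optimal value $V_0$, that has the following property. From $m\ge2$ one can compute in polynomial time a quadratic polynomial $q_m$ and a number $\varepsilon_m\ge m^{-O(1)}$, both rational and of bit length $O(\log m)$, such that the optimal value $V_m$ obtained by adding $q_m$ to one fixed component of $\mathbf f$ satisfies*

$$V_m\ge V_0+6\varepsilon_m\ \text{ if }m\in A,\qquad V_m\le V_0+\varepsilon_m\ \text{ if }m\notin A.$$

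*Proof.* Start with the problem of Theorem 6.1. Add variables $y,y'\in[0,1]$, and subtract $\int_0^1(x_1-y-y')^2dt$ from the objective. The new problem is elementary and has the same value $V_0$. Write its objective as $V_0-\mathcal P$, where $\mathcal P\ge0$.

Let $J=J_m=[t_1,t_2]$, and put

$$\theta=\frac{m^{-c}|J|^2}{400},\qquad q_m(t)=\theta(t-t_1)(t_2-t),\qquad\varepsilon_m=\frac{\theta|J|^3}{40}.$$

Add $q_m$ to the coefficient of $y$.

Suppose that $m\in A$. Take the solution in Theorem 6.1(i), with $y$ the indicator of $J$ and $y'=x_1-y$. Its objective value is $V_0+\theta|J|^3/6\ge V_0+6\varepsilon_m$.

Suppose that $m\notin A$, and take any feasible solution. Since $q_m\le0$ outside $J$, its objective value is at most

$$V_0-\mathcal P+\frac{\theta|J|^2}4\int_Jy\,dt .$$

If $\mathcal P\ge\theta$, this is at most $V_0$. If $\mathcal P<\theta$, then Theorem 6.1(ii) gives

$$\int_Jy\,dt\le\int_Jx_1\,dt+\sqrt\theta\le|J|/10 .$$

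The objective value is then at most $V_0+\varepsilon_m$. ∎

We say that a Boolean circuit *represents $\mathbf x$ to accuracy $2^{-n}$* if, given any multiple $t\in[0,1]$ of $2^{-n}$, it returns $\int_0^t\mathbf x$ with error at most $2^{-n}$.

**Corollary 6.3.** *The following statements hold.*

(i) *There is one elementary problem with the following property. If, for every $n$, some $2^{-n}$-optimal solution is represented to accuracy $2^{-n}$ by a circuit of size $n^{O(1)}$, then $\mathrm{PSPACE}\subset\mathrm{P/poly}$. If such circuits can be constructed in time $n^{O(1)}$, then $\mathrm P=\mathrm{PSPACE}$.*

(ii) *Suppose that, for each fixed choice of $K$, $D(\cdot)$ and $\mathbf g$, the values of elementary problems with $\mathbf f$ of bit length $O(\log(1/\varepsilon))$ can be approximated within $\varepsilon$ in time $\varepsilon^{-o(1)}$. Then every set in* ALIN *is decidable in time $2^{o(n)}$ on inputs of length $n$.*

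*Proof.* For (i), apply Theorem 6.1 to a PSPACE-complete set in ALIN. For inputs $m$ of a given length, take $n$ to be a sufficiently large fixed multiple of that length. Two evaluations of the circuit, near the endpoints of $J_m$, determine the mean of $x_1$ on $J_m$ within $1/10$. They therefore determine $\chi_A(m)$.

For (ii), approximate $V_m$ within $2\varepsilon_m$ and apply Theorem 6.2. ∎

## 7. Computational Procedure and an Example

We first show that polynomial space suffices. Polynomials are given by the lists of all their coefficients. The *gap problem* has as input the data and rational numbers $r$ and $\varepsilon>0$. It asks us to distinguish $V(\mathrm{CQP})\ge r+\varepsilon$ from $V(\mathrm{CQP})\le r-\varepsilon$, given that one of these holds.

**Theorem 7.1.** *Fix rational $B$, $K$ and $T$. For rational polynomials $D,\mathbf f,\mathbf g$ such that $D(t)$ is negative semidefinite and* (A1), (A2) *hold, the gap problem is in* PSPACE. *For a suitable fixed choice of $B$, $K$, $T$, $D(\cdot)$ and $\mathbf g$, it is* PSPACE*-complete under polynomial-time many-one reductions, even when restricted to elementary problems.*

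*Proof.* Hardness follows from Theorem 6.2, with $r=V_0+3\varepsilon_m$ and $\varepsilon=2\varepsilon_m$.

For the upper bound, let $L$ be the input length. For $0\le\alpha\le1$, let $V_\alpha$ be the optimal value when $\alpha$ is added to each component of $\mathbf g$. By (A1), (A2) and Gronwall's inequality, all solutions feasible for these problems are bounded by some $M=2^{O(L)}$.

Let $\sigma$ be the least positive entry of $B$, let $\kappa$ be the largest row sum of $K$, and put $\psi(t)=(\alpha/\sigma)e^{\kappa t/\sigma}$. If $\mathbf x$ is feasible for the relaxed problem, then $\hat x_j=\max\{x_j-\psi,0\}$ is feasible for (CQP). Indeed, row $i$ holds trivially when $(B\hat{\mathbf x})_i=0$. Otherwise,

$$(B\hat{\mathbf x})_i\le(B\mathbf x)_i-\sigma\psi\le g_i+\int_0^t(K\hat{\mathbf x})_i+\alpha+\kappa\int_0^t\psi-\sigma\psi=g_i+\int_0^t(K\hat{\mathbf x})_i .$$

Hence $V_\alpha\le V(\mathrm{CQP})+2^{O(L)}\alpha$. Choose $\alpha=2^{-O(L)}$ so that the last term is at most $\varepsilon/2$.

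Divide $[0,T]$ into $n=2^{C_1L}$ equal subintervals, where $C_1$ is a large constant. Consider the following nondeterministic procedure.

- **Step 1.** Set the accumulated integral of $\mathbf x$ and the accumulated objective to zero.
- **Step 2.** On the next subinterval, guess a constant value of $\mathbf x$ in $n^{-1}\mathbb Z^q\cap[0,M]^q$. Reject if a constraint is violated by more than $\alpha/2$ at the left endpoint.
- **Step 3.** Update both accumulated quantities exactly. Return to Step 2 if a subinterval remains.
- **Step 4.** Accept if the accumulated objective is at least $r$.

All stored numbers have a common denominator of polynomial length, so the procedure uses polynomial space. For $C_1$ large, every step function that passes Step 2 is feasible for the relaxed problem. Thus acceptance implies $V(\mathrm{CQP})\ge r-\varepsilon/2$.

Conversely, take a feasible solution, average it on each subinterval, and round down to the grid. The result violates the constraints by at most $2^{O(L)}/n$. Its objective value is lower by at most $2^{O(L)}/n$, as one sees by freezing $D$ and $\mathbf f$ at the left endpoints and applying Jensen's inequality. So the procedure has an accepting run if $V(\mathrm{CQP})\ge r+\varepsilon$. Savitch's theorem [18] completes the proof. ∎

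The next example shows the basic clock in isolation. Its lower bound requires no complexity assumption.

**Example 7.2.** Put $u=1-t$, $\xi=(x_1-3)+i(x_2-3)$ and $\zeta=1+(x_3-3t)+i(x_4-3t)$. Consider

$$
\begin{aligned}
\text{maximize}\quad&-\int_0^1\Big\{|u^2\xi-(i-2u)\zeta|^2+u(x_1+x_2)-x_3-x_4\Big\}dt\\
\text{subject to}\quad&x_1\le6,\quad x_2\le6,\quad x_3\le\int_0^tx_1,\quad x_4\le\int_0^tx_2,\quad\mathbf x\ge\mathbf0 .
\end{aligned}
$$

Up to a constant in the objective, this is a problem (CQP) with polynomial data, and $D(t)$ has rank two for all $t$. As in Lemma 3.1, the objective is nonpositive. The function $y=u^2e^{i(1/u-1)}$ satisfies

$$u^2y'=(i-2u)y,\qquad y(0)=1,\qquad|y'|\le\sqrt5 .$$

Thus $\xi=y'$ and $\zeta=y$ give an optimal solution, with value $0$.

Let $\mathbf x$ be $\varepsilon$-optimal, where $\varepsilon\le1$. Put $Y=1+\int_0^t\xi$ and $e=u^2Y'-(i-2u)Y$. Then $\|Y-\zeta\|_{L^1}\le\varepsilon$, and so $\|e\|_{L^1}\le4\sqrt\varepsilon$. Since $(Y/y)'=e/(u^2y)$,

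$$|Y/y-1|\le4\sqrt\varepsilon\,u^{-4}\le\tfrac12\qquad\text{for }u\ge(64\varepsilon)^{1/8}.$$

In this range, $\operatorname{Re}Y$ has sign $(-1)^j$ at the point $1/u=1+j\pi$. Its derivative $x_1-3$ therefore changes sign $\Omega(\varepsilon^{-1/8})$ times. Hence every $\varepsilon$-optimal piecewise polynomial solution, with $n$ pieces of degree at most $d$, satisfies

$$n(d+1)=\Omega(\varepsilon^{-1/8})\qquad\text{as }\varepsilon\to0,$$

however its breakpoints are chosen.

**Remark 7.3.** The constructions use a singular matrix $D(t)$ whose kernel depends on $t$. They give no lower bound for constant or negative definite $D$. In Theorem 6.1 the entire problem is fixed, whereas in Theorem 6.2 three coefficients of $\mathbf f$ vary. We have not shown that the optimal value of a single problem can be a hard real number.
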